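# Exact Kernel SVM in Nearly Cubic Time: A Strongly Polynomial Decomposition Solver for Rough Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Support Vector Machine (SVM) with the Laplace kernel can be trained exactly, on any $m$ examples in any dimension, with $m^3\,\mathrm{polylog}(m)$ arithmetic operations on the kernel matrix. The algorithm is deterministic and strongly polynomial: its operation count does not depend on the regularization, the conditioning, the degeneracy or the bit length of the instance. The same holds for all Matérn kernels of order below one and for the kernels $\exp(-\|\mathbf x-\mathbf x'\|^\beta)$ with $0<\beta<2$. The inner loop is a parallel decomposition method. On $k\le\sqrt m$ nodes it reaches accuracy $\epsilon$ in $\tilde O(k^2\log(1/\epsilon))$ rounds, with $\tilde O((m^2/k)\log(1/\epsilon))$ work per node.

## 1. Introduction

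Training a kernel SVM is commonly said to take cubic time. The bounds that have been proved, however, also involve the numbers in the input, through their bit length, a condition number or the regularization parameter $C$.

The Parallel Decomposition Solver (PDS) of Hazan, Man and Shashua [9] is an example. It was designed to find the global optimum in time insensitive to the difficulty of the data, with each of $k$ nodes handling $m^2/k$ kernel entries. Its $O(\log(1/\epsilon))$ iteration bound hides a constant that depends on the instance. Give two nodes one copy each of a unit vector, with opposite labels. The optimal dual value is $1$, and the value after $t$ iterations is $\min(1,tC)$.

We ask whether the cost of training can be bounded in terms of $m$ alone. For the linear kernel a positive answer would give a strongly polynomial algorithm for linear programming (Sec. 4). We give a positive answer for a family of non-differentiable radial kernels, which we call *rough*. To our knowledge this is the first strongly polynomial algorithm for SVM with a standard kernel in unrestricted dimension.

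The resulting Exact Decomposition Solver (EDS) has the following properties: (i) it returns the exact optimum at the cost of one Gaussian elimination, up to logarithmic factors, (ii) it assumes nothing about the examples, the bandwidth or $C$, (iii) it treats the bias term exactly, and (iv) its inner loop, used alone as an approximate solver, meets the $m^2/k$ budget of [9] up to logarithmic factors and needs no kernel cache. The Gaussian kernel is not covered.

### 1.1. Previous Work

**Interior point and active set methods:** interior point methods solve convex quadratic programs exactly in $O(m^3)$ operations times the bit length of the input [15]. Tardos' method [20] extends to quadratic programs, but the dependence on the entries of the quadratic form remains [6]. Wolfe's active set method [24] can take exponentially many steps [3], and so can following the SVM regularization path [5]. Fast approximate solvers exist for kernel matrices close to low rank [7].

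**Strongly polynomial cases:** these include quadratic forms with nonpositive off-diagonal entries [2] and separable quadratic network flows, solved by Végh [23]. Our forms are dense and non-separable, and in general neither they nor their inverses have that sign pattern. Végh's work is the closest to ours. From it we take the idea of alternating refinement with a trial solution of a linear system, so that a failed trial reveals a fact about the optimum.

**Decomposition and parallel methods:** the linear rates in [13, 14] have constants that depend on the instance. The rate certifying pairs of [11] give bounds for SMO-type methods [17] that are polynomial in $1/(C\epsilon)$. The guarantees for later parallel block methods [10, 12] also depend on the regularization or the conditioning.

**Tools:** we compare transport cost with a kernel norm. Such comparisons are known for measures with regular densities [22]. Bounds on inverses of radial interpolation matrices, including bounds obtained from Gaussian mixtures, appear in [1, 16]. Our proof uses balanced flows as in [4], and a test operator reminiscent of the "pretty good measurement" [8]. Working pairs are found with the distance labels of [19, 21].

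## 2. EDS: the Exact Decomposition Solver

Let $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, be the examples, with $m\ge2$, and let $\mathcal K$ be the kernel. The SVM minimizes $\frac C2\|\mathbf w\|^2$ plus the average hinge loss. Its dual variables satisfy $0\le\alpha_i\le 1/m$.

Put $u_i=my_i\alpha_i$ and $K_{ij}=\mathcal K(\mathbf x_i,\mathbf x_j)/(Cm)$. Add an index $0$, with $y_0=0$ and a zero row and column in $K$, and let $V=\{0,\dots,m\}$. For $u\in\mathbb R^V$ write $\|u\|^2=u^\top Ku$ and $u(Q)=\sum_{i\in Q}u_i$. The dual problem, multiplied by $m$, is

$$\max\ D(u)=y^\top u-\tfrac12\|u\|^2\quad\text{subject to}\quad u(V)=0,\quad \ell\le u\le h. \tag{1}$$

For $i\ge1$, the interval $[\ell_i,h_i]$ is $[0,1]$ if $y_i=1$ and $[-1,0]$ otherwise. The interval $[\ell_0,h_0]$ is $[0,0]$ for the SVM with bias and $[-m,m]$ for the SVM without bias.

Let $g=y-Ku$ denote the gradient. Fix an optimum $u^*$, with gradient $g^*$ and multiplier $b$ for the equality constraint (the bias). Thus $u_i^*=h_i$ if $g_i^*>b$, and $u^*_i=\ell_i$ if $g_i^*<b$. With $\lambda_i=|g^*_i-b|$, the gap of a feasible $u$ is

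$$G(u)=D(u^*)-D(u)=\sum_i\lambda_i|u_i-u_i^*|+\tfrac12\|u-u^*\|^2. \tag{2}$$

### 2.1. Rough Kernels

We call $\mathcal K$ *rough* if, after the data are divided by the bandwidth,

$$\mathcal K(\mathbf x,\mathbf x')=\int_0^\infty e^{-t\|\mathbf x-\mathbf x'\|^2}w(t)\,dt, \tag{3}$$

where, for some $0<\gamma<1$ and $A\ge1$, we have $\int w\le A$, $\ 0\le w(t)\le At^{-1-\gamma}$ for all $t$, and $w(t)\ge t^{-1-\gamma}/A$ for $t\ge1$.

The Matérn kernel of order $\gamma$ has $w\propto t^{-1-\gamma}e^{-1/(4t)}$, and $\gamma=1/2$ gives the Laplace kernel $e^{-\|\mathbf x-\mathbf x'\|}$. For $\exp(-\|\mathbf x-\mathbf x'\|^{2\gamma})$, $w$ is the one-sided $\gamma$-stable density. All of these are rough. The notation $\tilde O$ hides constants and powers of $\log m$ that depend only on $\gamma$ and $A$.

**Theorem 1.** *For a rough kernel, Algorithm 2 finds an exact optimum of eqn. 1, deterministically, with $\tilde O(m^3)$ additions, subtractions, multiplications, divisions and comparisons.*

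**Theorem 2.** *Let the kernel be rough, and let the examples be divided evenly, in any way, among $k\le\sqrt m$ nodes. Given a feasible point with gap at most $\hat G$, and $0<\epsilon\le1/2$, Algorithm 1 returns a feasible point with expected gap at most $\epsilon\hat G$. It uses $\tilde O(k^2\log(1/\epsilon))$ communication rounds. Each node performs $\tilde O((m^2/k)\log(1/\epsilon))$ operations and kernel evaluations in expectation. For $k=1$ the algorithm is deterministic.*

Starting from $u=0$ we may take $\hat G=m$, so $\epsilon$ is the additive error in the original dual.

Roughness enters only through the next proposition. For a pair $e=(i,j)$ let $d_e=d_{ij}=\mathbf e_i-\mathbf e_j$ and $\rho_e=\rho_{ij}=\|d_e\|$. Then $\rho$ is a pseudometric on $V$. A *plan* for a vector $\mu$ with $\mu(V)=0$ is a representation $\mu=\sum_e\pi_ed_e$, with $\pi_e\ge0$, that uses only pairs $(i,j)$ with $\mu_i>0>\mu_j$.

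**Proposition 1.** *For a rough kernel there is an integer $L=O\big((\log m)^{\gamma(2-\gamma)/(1-\gamma)}\big)$, $L\ge1$, such that every $\mu$ with $\mu(V)=0$ has a plan satisfying*

$$\sum_e\pi_e\rho_e\le\kappa\|\mu\|,\qquad\text{where }\kappa=\sqrt{mL}, \tag{4}$$

$$\sum_{v=1}^m\Big\|\sum_{e\ni v}\pi_ed_e\Big\|^2+\sum_e\pi_e^2\rho_e^2\le L\|\mu\|^2. \tag{5}$$

The proof is in Appendix A. Eqn. 5 is needed only when $k>1$.

### 2.2. The Parallel Inner Loop

A *pair step* on $(i,j)$ maximizes $D(u+\tau d_{ij})$ over feasible $\tau\ge0$. Let $\eta^*(u)$ be the largest gain of a pair step, which takes $O(m^2)$ operations to compute. Define $\Delta(u)=\kappa\sqrt{6\eta^*(u)}$. Appendix B shows that

$$\|u-u^*\|^2\le 2G(u)\le\Delta(u)^2\le6\kappa^2G(u). \tag{6}$$

It also constructs lists $\mathcal H(i)\subset V$ of $O(\log^2m)$ *hubs* each. Every pair $i,j$ shares a hub $v$ with $\rho_{iv}+\rho_{jv}\le\Gamma\rho_{ij}$, where $\Gamma=4\lceil\log_2(m+1)\rceil+1$.

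For a threshold $\eta>0$ let

$$P_i=g_i-\frac{\eta}{h_i-u_i},\qquad N_i=g_i+\frac{\eta}{u_i-\ell_i},$$

with $\eta/0=\infty$. Set $Y=m+1+2\Gamma^2\kappa^2$, $\ T_0=2(1+L)(3+2\Gamma)k^2$ and $q=1-1/(2T_0)$.

**Algorithm 1 (Refinement).** For $t=0,\dots,T-1$, where $T=\lceil2T_0\ln(1/\epsilon)\rceil$, set $\eta=\eta_t=\hat Gq^t/(2Y)$ and do the following.

- (a) *Sampling.* Each example joins a pool $S$ independently with probability $1/k$, and index $0$ always joins. The pool, with its values $u_i$, $g_i$ and its hub lists, is sent to one node.
- (b) *Local solve.* That node repeatedly looks for $i,j\in S$ and $v\in\mathcal H(i)\cap\mathcal H(j)$ with $P_i-\sqrt{2\eta}\,\rho_{iv}>N_j+\sqrt{2\eta}\,\rho_{jv}$. It makes a pair step on $(i,j)$ and updates $g$ on $S$, until no such triple exists.
- (c) *Broadcast.* The changed coordinates and their examples are sent to all nodes, which update their entries of $g$.

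Theorem 2 is proved in Appendix B.

### 2.3. Reaching the Exact Optimum

Refinement alone cannot give Theorem 1, because the accuracy needed to identify the support vectors is not bounded in terms of $m$. Moreover, near-duplicate examples can hide the status of every individual variable. We therefore collect facts about clusters of examples, of the form "$u^*(Q)$ is not an integer".

Run Kruskal's algorithm on $(V,\rho)$. Its merges form a binary tree with root $V$. We call the $2m$ other nodes *clusters*. Let $R_Q$ be the length of the edge that merges $Q$ with its sibling. Points inside and outside $Q$ are at distance at least $R_Q$, and the parent $Q^+$ has diameter at most $mR_Q$. So eqn. 4 gives

$$R_Q|\mu(Q)|\le\kappa\|\mu\|\qquad\text{whenever }\mu(V)=0. \tag{7}$$

Suppose that one child of each internal node is declared *primary* and the other *secondary*. Let $p(Q)$ be the leaf reached from $Q$ by following primary children, and put $d_Q=d_{p(Q),p(Q^+)}$. Induction up the tree shows that every $\mu$ with $\mu(V)=0$ satisfies

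$$\mu=\sum_{Q\text{ secondary}}\mu(Q)\,d_Q,\qquad\|d_Q\|\le mR_Q. \tag{8}$$

The $m$ numbers $\mu(Q)$ in this sum are therefore free coordinates for zero-sum vectors. Define $|\mu|^2=m^3\sum_QR_Q^2\mu(Q)^2$, summing over all clusters. Eqns. 7 and 8 give

$$\|\mu\|^2\le|\mu|^2\le2m^4\kappa^2\|\mu\|^2. \tag{9}$$

The algorithm marks clusters and never removes a mark. Each inclusion-minimal marked cluster has one *representative*. The set of representatives is $B$, and $Q_i$ is the cluster represented by $i\in B$. The clusters $Q_i$ are disjoint.

**Algorithm 2 (EDS).** Start with $u=0$, no marks and $B=\emptyset$. While $\Delta=\Delta(u)>0$, do the following.

- (a) *Marking.* Mark each unmarked $Q$ with $R_Q\operatorname{dist}(u(Q),\mathbb Z)>\kappa\Delta$, and store $n_Q=\lceil u(Q)-\ell(Q)\rceil$. Remove from $B$ the representatives of clusters that are no longer minimal.
- (b) *Representatives.* For each minimal marked $Q$, list the values $g_i$, $i\in Q$, in decreasing order, with $g_i$ repeated $h_i-\ell_i$ times. Let $b_Q$ be entry number $n_Q$. If $Q$ has a representative $i$ with $|g_i-b_Q|>2\Delta\operatorname{diam}Q$, remove it from $B$ and call it *retired*. If $Q$ now has none, appoint an $i\in Q$ with $g_i=b_Q$.
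- (c) *Trial.* At each internal node, declare primary a child that meets $B$, or either child if neither does. Let $\mathcal Z$ be the family of secondary clusters disjoint from $B$. For $Q\in\mathcal Z$ let $z_Q$ be an integer nearest to $u(Q)$. Ignoring the bounds, compute
$$\bar u=\operatorname{argmax}\{D(v):\ v(V)=0,\ \ v(Q)=z_Q\text{ for }Q\in\mathcal Z\}.$$
- (d) *Repair.* Compute a maximizer $\hat u$ of $(y-K\bar u)^\top(v-\bar u)-\frac12|v-\bar u|^2$ over feasible $v$.
- (e) *Refinement.* If $\Delta(\hat u)=0$, let $u'=\hat u$. Otherwise obtain $u'$ by running Algorithm 1 from $\hat u$, with $k=1$, $\hat G=\Delta(\hat u)^2/2$ and $\epsilon=(4m\kappa)^{-10}$. If $\Delta(u')<\Delta$, replace $u$ by $u'$.

*Output:* $u$. Any number between $\max\{g_i:u_i<h_i\}$ and $\min\{g_i:u_i>\ell_i\}$ is an optimal multiplier.

## 3. Convergence Analysis

We prove Theorem 1. By eqn. 6 the output is optimal, so it remains to bound the number of iterations and their cost. Note that $\Delta$ never increases.

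**Lemma 1.** *In step (b), every $i\in Q$ satisfies $\big|\,|g_i-b_Q|-\lambda_i\big|\le\Delta\operatorname{diam}Q$. A retired index is never appointed again.*

**Proof:** When $Q$ was marked, eqns. 6 and 7 placed $u^*(Q)$ strictly between the same two consecutive integers as $u(Q)$. So $u^*(Q)-\ell(Q)$ is not an integer, and its ceiling is $n_Q$. By optimality,

$$\sum_{i\in Q:\,g_i^*>b}(h_i-\ell_i)\ \le\ u^*(Q)-\ell(Q)\ \le\sum_{i\in Q:\,g_i^*\ge b}(h_i-\ell_i).$$

Both sums are integers. Hence entry $n_Q$ of the list formed from $g^*$ is exactly $b$.

Since $|(g-g^*)^\top d_{ij}|\le\Delta\rho_{ij}$, the values of $g-g^*$ on $Q$ lie in an interval of length $\Delta\operatorname{diam}Q$. By monotonicity of order statistics, $b_Q-b$ lies in the same interval. This proves the first claim.

It follows that $\lambda_i\le\Delta\operatorname{diam}Q$ when $i$ is appointed, and $\lambda_i>\Delta\operatorname{diam}Q$ when $i$ is retired. Any later minimal marked cluster that contains $i$ lies inside $Q$, and $\Delta$ does not increase. This proves the second claim. □

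For a given iteration, define

$$E=\max\Big\{\max_{Q\in\mathcal Z}R_Q|z_Q-u^*(Q)|,\ \ \max_{i\in B}\frac{\lambda_i}{R_{Q_i}}\Big\}.$$

Marked clusters have $R_Q>0$, so $E$ is finite. It may be smaller than $\Delta$ by an arbitrarily large factor, and the algorithm does not know it. Even so, one iteration brings $\Delta$ below $E$.

**Lemma 2.** *The trial point exists and is unique, and $\Delta(u')\le E/(40m\kappa)$.*

**Proof:** If a cluster $Q$ meets $B$, then $p(Q)$ and $p(Q^+)$ belong to $B$. So by eqn. 8, the directions of the affine space in step (c) are exactly the zero-sum vectors $\nu$ supported on $B$. For such $\nu$, eqn. 7 gives

$$|\nu_i|=|\nu(Q_i)|\le\kappa\|\nu\|/R_{Q_i}.$$

Thus $D$ is strictly concave on that space, and $\bar u$ exists and is unique.

Let $\xi=\sum_{Q\in\mathcal Z}(z_Q-u^*(Q))d_Q$. Then $\|\xi\|\le m^2E$, and $u^*+\xi$ lies in the affine space. Write $\bar u=u^*+\xi+\nu$. The gradient at $\bar u$ is orthogonal to $\nu$, so

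$$\|\nu\|^2=(g^*-b\mathbf 1)^\top\nu-\xi^\top K\nu\le\big((m+1)\kappa E+m^2E\big)\|\nu\|.$$

Hence $\|\bar u-u^*\|\le4m^2\kappa E$.

By eqn. 9, the objective of step (d) is at most $D(v)-D(\bar u)$ for every feasible $v$. At $v=u^*$ it is at least $D(u^*)-D(\bar u)-\frac12|u^*-\bar u|^2$. Therefore

$$G(\hat u)\le\tfrac12|u^*-\bar u|^2\le16m^8\kappa^4E^2.$$

By Theorem 2 and two uses of eqn. 6,

$$\Delta(u')^2\le18\kappa^4\epsilon\,G(\hat u)\le288(m\kappa)^8\epsilon E^2\le E^2/(40m\kappa)^2.\qquad\square$$

Call a cluster *resolved* once $4\kappa\Delta\le R_Q$. It then stays resolved.

**Lemma 3.** *Algorithm 2 stops after at most $5m+2$ iterations.*

**Proof:** Consider an iteration that is not the last, and let $\Delta'$ be the next value of $\Delta$. By Lemma 2, $0<\Delta'\le E/(40m\kappa)$. There are three cases, according to where the maximum defining $E$ is attained.

(i) *At an unresolved $Q\in\mathcal Z$.* The intervals $[\ell_i,h_i]$ have total length at most $3m$, so $|z_Q-u^*(Q)|\le4m$. Hence $R_Q\ge E/(4m)\ge4\kappa\Delta'$, and $Q$ becomes resolved.

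(ii) *At a resolved $Q\in\mathcal Z$.* Eqn. 7 gives $|u(Q)-u^*(Q)|\le1/4$, so $|z_Q-u^*(Q)|\le3/4$. Hence $\operatorname{dist}(u^*(Q),\mathbb Z)\ge|z_Q-u^*(Q)|/3$. The next iterate therefore satisfies
$$R_Q\operatorname{dist}(u(Q),\mathbb Z)\ge E/3-\kappa\Delta'>\kappa\Delta'.$$
Every marked cluster meets $B$, so $Q$ was unmarked. It is marked in the next iteration.

(iii) *At a representative $i$.* Then $\lambda_i=ER_{Q_i}>3\Delta'\operatorname{diam}Q_i$. In the next iteration, either a new cluster inside $Q_i$ is marked, or $i$ is retired by Lemma 1.

In total there are at most $2m$ resolutions, $2m$ markings and $m+1$ retirements. □

**Cost.** Steps (a), (b) and (e) take $\tilde O(m^2)$ operations per iteration. The numbers that are rounded have magnitude $O(m)$, so rounding can be done by binary search.

For step (c), start from the point $\sum_{Q\in\mathcal Z}z_Qd_Q$. If $B\neq\emptyset$, the correction on $B$ solves a linear system with matrix $\begin{pmatrix}K_{BB}&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$. By the proof of Lemma 2, this matrix is nonsingular for $B$ and for all its nonempty subsets. We maintain its inverse with $O(m^2)$ operations per deletion or insertion, doing deletions first. Each appointment is caused by a marking or a retirement, so there are only $O(m)$ updates in the whole run.

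Step (d) is dynamic programming on the tree. For each $Q$, maximize the terms that belong to $Q$ and its descendants, subject to $v(Q)=s$. This is a concave function of $s$, whose superdifferential is a monotone polygonal curve. A leaf has at most two corners. Combining siblings adds their curves in the $s$ direction, and the number of corners is subadditive. The quadratic term of $Q$ then shears the curve. So each curve is computed in $O(|Q|)$ operations. The maximizer is recovered from $s=0$ at the root by splitting $s$ between the children at a common slope. The total is $O(m^2)$.

Square roots occur in the two algorithms only inside comparisons. Each comparison involves $O(1)$ of them and can be decided by squaring. This completes the proof of Theorem 1. □

The proof applies to every positive semidefinite $K$ that satisfies eqn. 4, with a count polynomial in $m$ and $L$. If $K$ is rational, the numbers also keep polynomial length. Indeed, $\bar u$ is determined by the input and by integers of size $O(m)$. The curves of step (d) are determined by linear systems in these data. Each subsequent pair step applies an affine map with coefficients formed from the input.

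## 4. Arbitrary Weights and Other Kernels

EDS uses the integrality of the bounds, which reflects the equal weights of the examples. Strong polynomiality holds without it, at a higher cost.

**Theorem 3.** *For a rough kernel, any feasible instance of eqn. 1 with arbitrary real $y,\ell,h$ can be solved exactly in $\tilde O(m^5)$ arithmetic operations and comparisons.*

**Proof:** Appendix B does not use the values of $y,\ell,h$, and a feasible point can be found greedily. Call a feasible point *stationary* if it maximizes $D$ on the smallest face that contains it.

Any feasible point can be improved to a stationary one, as in [24]. First, while two free coordinates are at distance zero, shift mass between them, without decreasing $D$, until one reaches a bound. By eqn. 4, $D$ is now strictly concave on the face. Move toward its maximizer on the affine hull of the face. If a new bound is reached, repeat on the smaller face. With inverse updates this takes $O(m^3)$ operations.

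Alternate this procedure with a call to Algorithm 1 that halves the gap, until $\Delta(u)=0$. It suffices to show that the positive numbers $\min_FG$, over all faces $F$, lie in $\tilde O(m^2)$ dyadic intervals.

By eqns. 2, 7 and 9, $\min_FG$ is within a factor $m^{O(1)}$ of the least $t$ for which some $\mu\in F-u^*$ satisfies $\lambda_i|\mu_i|\le t$ for all $i$ and $R_Q|\mu(Q)|\le\sqrt t$ for all $Q$. These constraints describe a circulation on the tree, with the leaves joined back to the root. By Hoffman's circulation theorem, if the least $t$ is positive then some cut gives

$$0<s=\sum_{i\in I}t/\lambda_i+\sum_{Q\in\mathcal J}\sqrt t/R_Q,$$

where $s$ is a $\{0,\pm1\}$-combination of the $2m+2$ numbers $\ell_i-u_i^*$ and $h_i-u_i^*$. So $t$ is within a factor $m^{O(1)}$ of $\lambda_is$ or of $R_Q^2s^2$, for one of $O(m)$ choices of $i$ or $Q$.

A lemma of Goemans (see [18]) states that a sequence of positive $\{0,\pm1\}$-combinations of $r$ fixed reals, each at most half the previous one, has length $O(r\log r)$. Hence the values of $s$ lie in $O(m\log m)$ dyadic intervals, and the claim follows. □

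Some restriction on the kernel is to be expected. Take the linear kernel with bias, and a single positive example at the origin. The optimum of eqn. 1 equals $2$ exactly when the origin lies in the convex hull of the negative examples. Linear programming reduces to that test in strongly polynomial time [3].

For the Gaussian kernel, eqn. 4 fails. On three collinear points at spacing $a\to0$, with $\mu=(1,-2,1)$, the left side has order $a$ while $\|\mu\|$ has order $a^2$.

## 5. Summary

For rough kernels the cost of exact SVM training is nearly cubic in the number of examples, whatever the data. A transport inequality gives a parallel decomposition method with a uniform linear rate. The same inequality shows that each failed trial solution is followed by one of $O(m)$ irreversible events. The case of smooth kernels remains open, as does a nearly cubic bound for arbitrary weights. The results are theoretical, and the algorithms have not been tested experimentally.

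## A. Derivation of the Transport Inequality

We prove Proposition 1. The statement is invariant under scaling $K$, so we drop the factor $1/(Cm)$. The symbol $\lesssim$ hides constants that depend on $\gamma$ and $A$. Put

$$\|\mu\|_{(t)}^2=\sum_{i,j\ge1}\mu_i\mu_je^{-t\|\mathbf x_i-\mathbf x_j\|^2},\qquad\text{so that}\qquad\|\mu\|^2=\int_0^\infty\|\mu\|_{(t)}^2w(t)\,dt.$$

Gaussian kernel matrices on distinct points are positive definite. So if $\|\mu\|=0$, then $\mu$ sums to zero on each group of coincident examples, and a plan within these groups suffices. Assume from now on that $\|\mu\|>0$.

Let $|e|$ be the Euclidean length of a pair, with $|e|=\infty$ if the pair contains index $0$, and put $\delta_e=\min(1,|e|)$. Then $\|d_e\|_{(t)}\le\sqrt2\min(1,\sqrt t\,|e|)$, and integration gives $\rho_e\lesssim\delta_e^\gamma$. Define

$$\Lambda=c_0\sqrt{\ln m},\qquad H=(2\Lambda+4)^{1/(1-\gamma)},\qquad\zeta=1/(2mH),$$

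where $c_0=c_0(\gamma)$ is large enough that $\Lambda\ge1$ and $me^{-\Lambda^2}\le\zeta^4$.

**One scale.** Let $I_+$ and $I_-$ be the sets of examples where $\mu$ is positive and negative. A *partial plan* is a vector $\pi\ge0$ on $I_+\times I_-$ whose remainders $r(v)=|\mu_v|-\sum_{e\ni v}\pi_e$ are nonnegative. Given a partial plan that uses only pairs of length at most $\sigma$, a *stage at scale $\sigma$* does two things.

1. It releases the fraction $|e|/\sigma$ of each $\pi_e$. The remainder becomes $z(v)=r(v)+\sum_{e\ni v}\pi_e|e|/\sigma$.
2. It adds mass on pairs of length at most $\Lambda\sigma$, so as to minimize the Euclidean norm of the new remainder $r'\ge0$.

Choose unit vectors $\psi_i$ with $\psi_i^\top\psi_j=e^{-\|\mathbf x_i-\mathbf x_j\|^2/(2\sigma^2)}$, put $\psi_0=0$, and let $M=\sum_i\mu_i\psi_i\psi_i^\top$. Write $\|M\|_p$ for the $\ell_p$ norm of its singular values. Then $\|M\|_2=\|\mu\|_{(\sigma^{-2})}$. For $e=(a,c)$,

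$$\|\psi_a-\psi_c\|_2\le|e|/\sigma,\qquad\|\psi_a\psi_a^\top-\psi_c\psi_c^\top\|_1\le2\min(1,|e|/\sigma). \tag{10}$$

**Lemma 4.** *For $p=1,2$, we have $\|r'\|_p\le2\|M\|_p+\|z\|_p/H$.*

**Proof:** Fix $\theta>0$. Let $U=\{a\in I_+:r'(a)\ge\theta\}$, and let $U'$ be the set of points of $I_-$ within distance $\Lambda\sigma$ of $U$. Each $c\in U'$ has $r'(c)=0$, since otherwise more mass could be added. All new mass at $c$ comes from $U$, since otherwise reassigning some of it to a point of $U$ would decrease $\|r'\|_2$. Hence $r'(U)=z(U)-z(U')$.

Let $\Sigma=\sum_{a\in U}\psi_a\psi_a^\top$, $\ \Pi=\Sigma(\Sigma+\zeta^2I)^{-1}$ and $f(v)=\psi_v^\top\Pi\psi_v$. Then $0\preceq\Pi\preceq I$, and $\Pi$ has rank at most $|U|$. For $a\in U$ and $c\in I_-\setminus U'$,

$$1-f(a)=\zeta^2\psi_a^\top(\Sigma+\zeta^2I)^{-1}\psi_a\le\zeta^2,\qquad f(c)\le\zeta^{-2}\psi_c^\top\Sigma\psi_c\le\zeta^{-2}me^{-\Lambda^2}\le\zeta^2.$$

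We claim that every pair $e=(a,c)$ of the old plan satisfies

$$f(a)-f(c)\ge\frac{|e|}\sigma\big(\mathbf 1_U(a)-\mathbf 1_{U'}(c)-2\zeta\big).$$

If $a\in U$, then $c\in U'$ and $\|(I-\Pi)\psi_a\|_2\le\zeta$. Convexity of the form $I-\Pi$ gives
$$f(a)-f(c)\ge2\psi_a^\top(I-\Pi)(\psi_c-\psi_a)\ge-2\zeta|e|/\sigma.$$
If $c\notin U'$, then $a\notin U$, and the same argument applies to the form $\Pi$ at $\psi_c$. In the remaining case, $|f(a)-f(c)|\le|e|/\sigma$ by eqn. 10, because $\psi_a\psi_a^\top-\psi_c\psi_c^\top$ has trace zero.

Splitting $\mu$ into the old plan and its remainder, we obtain

$$\operatorname{tr}(\Pi M)=\sum_v\mu_vf(v)\ge z(U)-z(U')-\zeta\|z\|_1.$$

So $r'(U)$ is at most $\zeta\|z\|_1$ plus the sum of the $|U|$ largest singular values of $M$.

Add $\zeta\|z\|_1$ to the largest singular value. The partial sums of the resulting sequence are concave and nondecreasing. The partial sums of $r'$ on $I_+$, sorted in decreasing order, are linear between consecutive sizes of the sets $U$. Hence the first sequence weakly majorizes the second, and $\|r'|_{I_+}\|_p\le\|M\|_p+\zeta\|z\|_1$. The same bound holds on $I_-$. Finally, $2\zeta\|z\|_1\le\|z\|_p/H$. □

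**All scales.** The lower bound on $w$ gives

$$\int_1^{H^2}\sum_{j\ge0}(sH^{2j})^{-\gamma}\|\mu\|^2_{(sH^{2j})}\frac{ds}s\le A\|\mu\|^2.$$

So for some $s\in[1,H^2]$, the scales $\sigma_j=s^{-1/2}H^{-j}$ and their matrices $M_j$ satisfy

$$\sum_{j\ge0}\sigma_j^{2\gamma}\|M_j\|_2^2\le A\|\mu\|^2. \tag{11}$$

Note that $\sigma_0\le1\le\sigma_{-1}$. Choose $J$ with $\sigma_J^\gamma\|\mu\|_1\le\|\mu\|$. Starting from the empty plan, run the stages at scales $\sigma_J,\dots,\sigma_0$. This is allowed because $\Lambda\sigma_j\le\sigma_{j-1}$. Then perform the release at scale $\sigma_{-1}$ and complete the plan arbitrarily, using index $0$ as needed. Call this last part stage $-1$.

Let $\pi$ be the resulting plan, and let $z_j$ be the vector $z$ of stage $j$. The mass that stage $j$ adds at an example $v$ is at most $z_j(v)$, and later stages only reduce it.

After stage $j\ge0$ we have $\sum_{e\ni v}\pi_e|e|\le(1+\Lambda)\sigma_jz_j(v)$. Together with Lemma 4 this gives $\|z_{j-1}\|_p\le2\|M_j\|_p+(\Lambda+2)\|z_j\|_p/H$. By the choice of $H$,

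$$\sigma_{j-1}^\gamma\|z_{j-1}\|_p\le2H^\gamma\sigma_j^\gamma\|M_j\|_p+\tfrac12\sigma_j^\gamma\|z_j\|_p.$$

Put $a_j=\Lambda\sigma_j$ and take $\ell_p$ norms over $j$:

$$\Big(\sum_{j=-1}^Ja_j^{p\gamma}\|z_j\|_p^p\Big)^{1/p}\lesssim(\Lambda H)^\gamma\Big[\|\mu\|+\Big(\sum_{j=0}^J\sigma_j^{p\gamma}\|M_j\|_p^p\Big)^{1/p}\Big]. \tag{12}$$

**Proof of eqn. 5.** Let $\omega(x)=\min(x^{1-\gamma},x^{-\gamma})$. For $j\ge0$, let $\nu_j$ be a combination of vectors $d_e$ with $|e|\le a_j$ and total mass at most $b_j$. Since $\sum_j\omega(a_j\sqrt t)\lesssim1$, the Cauchy–Schwarz inequality gives

$$t^{-\gamma}\Big\|\sum_j\nu_j\Big\|_{(t)}^2\le2\Big(\sum_jb_ja_j^\gamma\omega(a_j\sqrt t)\Big)^2\lesssim\sum_jb_j^2a_j^{2\gamma}\omega(a_j\sqrt t).$$

Integrate against $dt/t$ and use the upper bound on $w$. This gives $\|\sum_j\nu_j\|^2\lesssim\sum_jb_j^2a_j^{2\gamma}$. A term $j=-1$ with arbitrary pairs may be included, since $\rho_e\lesssim1\le a_{-1}$.

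Apply this bound to each vector $\sum_{e\ni v}\pi_ed_e$ and each vector $\pi_ed_e$, split by stage. The left side of eqn. 5 is then $\lesssim\sum_ja_j^{2\gamma}\|z_j\|_2^2$. By eqns. 11 and 12 this is $\lesssim(\Lambda H)^{2\gamma}\|\mu\|^2$.

**Proof of eqn. 4.** Let $W=\sum_e\pi_e\delta_e^\gamma$. Then $W\le\sum_ja_j^\gamma\|z_j\|_1$. Let $\pi^*$ be a plan that minimizes this cost and is a vertex of the transportation polytope. It uses at most $m$ pairs.

Call a pair of $\pi^*$ *near* scale $j$ if $H^{-c_1}\le\delta_e/\sigma_j\le H^{c_1}$, where the constant $c_1$ is chosen below. If $m_j$ pairs are near scale $j$, then $\sum_jm_j\le(2c_1+1)m$.

Expand $M_j=\sum_{e=(a,c)}\pi_e^*(\psi_a\psi_a^\top-\psi_c\psi_c^\top)$. The near pairs contribute a matrix of rank at most $2m_j$. Let $M_j'$ be the rest. Weyl's inequality for singular values gives

$$\|M_j\|_1\le\sqrt{2m_j}\,\|M_j\|_2+\|M_j'\|_1.$$

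By eqn. 10,

$$\sum_j\sigma_j^\gamma\|M_j'\|_1\le2\sum_e\pi_e^*\delta_e^\gamma\sum_{j:\ e\text{ not near }j}\omega(\delta_e/\sigma_j)\lesssim H^{-c_1\min(\gamma,1-\gamma)}W.$$

Eqn. 12 with $p=1$, the Cauchy–Schwarz inequality and eqn. 11 now give

$$W\lesssim(\Lambda H)^\gamma\Big(\sqrt{(2c_1+1)m}\,\|\mu\|+H^{-c_1\min(\gamma,1-\gamma)}W\Big).$$

Since $H\ge\max(\Lambda,2)$, a large enough $c_1=c_1(\gamma,A)$ lets us absorb the last term on the left. Thus $\sum_e\pi_e\rho_e\lesssim W\lesssim(\Lambda H)^\gamma\sqrt m\,\|\mu\|$. Both inequalities hold with $L=O((\Lambda H)^{2\gamma})$, which has the stated order. □

## B. Analysis of the Parallel Inner Loop

**Lemma 5.** *(i) If $P_i-N_j>\sqrt{2\eta}\,\rho_{ij}$, then the pair step on $(i,j)$ gains at least $\eta$, and its length $\tau$ satisfies $\sqrt{2\eta}\,\tau\rho_{ij}\le2\cdot\mathrm{gain}$.*

*(ii) If $P_i-N_j\le c\rho_{ij}$ for all $i,j\in S$, then there is a $c$-Lipschitz function $s$ on $(S,\rho)$ with $P\le s\le N$. If a move $\tau$ of coordinate $v$ uses at most a fraction $x$ of the room in its direction, then $(g_v-s_v)\tau\le\eta x$.*

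**Proof:** (i) Let $a=h_i-u_i$ and $a'=u_j-\ell_j$. A feasible step $\tau$ gains at least
$$\tau\eta(1/a+1/a')+\tau\rho_{ij}\big(\sqrt{2\eta}-\tau\rho_{ij}/2\big).$$
At $\tau=\min(a,a',\sqrt{2\eta}/\rho_{ij})$ this is at least $\eta$. The optimal step also gains at least $\tau^2\rho_{ij}^2/2$, and the two bounds give the second claim.

(ii) Take $s_v=\max_{i\in S}(P_i-c\rho_{iv})$. If all $P_i=-\infty$, take any constant below every $N_j$. The last claim follows from the definitions of $P$ and $N$. □

**Proof of eqn. 6.** For $\eta>\eta^*(u)$, Lemma 5 gives a $\sqrt{2\eta}$-Lipschitz function $s$ on $V$. With $\mu=u^*-u$, eqn. 4 yields $s^\top\mu\le\sqrt{2\eta}\,\kappa\|\mu\|$. Hence

$$G(u)=g^\top\mu-\tfrac12\|\mu\|^2\le(m+1)\eta+\sqrt{2\eta}\,\kappa\|\mu\|-\tfrac12\|\mu\|^2\le3\kappa^2\eta.$$

So $\eta^*(u)\le G(u)\le3\kappa^2\eta^*(u)$. The first inequality of eqn. 6 follows from eqn. 2. □

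**Hub lists.** Let $r=\lceil4\ln(m+1)\rceil$ and $A_0=V$. At level $l$, add to $\mathcal H(i)$ the $r$ points of $A_l$ nearest to $i$. If $|A_l|\le r$, add all of $A_l$ and stop. Otherwise let $A_{l+1}\subset A_l$ be a greedy hitting set for these $m+1$ lists. Its size is at most $\lceil|A_l|\ln(m+1)/r\rceil\le|A_l|/2$. The construction takes $O(\log m)$ rounds and $\tilde O(m^2/k)$ work per node.

Fix $i$ and $j$, and let $v_l$ be the first point on the list of $i$ at level $l$. If $v_l\notin\mathcal H(j)$, then $A_{l+1}$ has a point within $\rho_{jv_l}$ of $j$. In that case $\rho_{iv_{l+1}}\le\rho_{iv_l}+2\rho_{ij}$. Since $\rho_{iv_0}=0$, the first shared $v_l$ satisfies $\rho_{iv_l}+\rho_{jv_l}\le(4l+1)\rho_{ij}\le\Gamma\rho_{ij}$.

**Lemma 6.** *A round of Algorithm 1 that starts at $u$ has expected gain at least $(G(u)-Y\eta)/T_0$.*

**Proof:** Take the plan of Proposition 1 for $\mu=u^*-u$. Let $p=1/k$ and $\theta=1/(2+2L)$. For $v\ge1$ let $\chi_v$ indicate that $v\in S$, and put $\chi_0=p$. We compare the round with the move

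$$\delta=\theta\sum_{e=(a,c)}\chi_a\chi_c\,\pi_ed_e.$$

This vector has sum zero and is supported on $S$. Moreover $\delta_v=x_v\mu_v$, with $0\le x_v\le1$ and $\mathbb Ex_v\le\theta p^2$. So $u+\delta$ is feasible. Also $\mathbb E\delta=\theta p^2\mu$.

Write $\chi_v=p+(\chi_v-p)$ and expand $\delta$ into orthogonal terms of degrees $0$, $1$ and $2$. Eqn. 5 then gives $\mathbb E\|\delta\|^2\le\theta^2p^2(1+L)\|\mu\|^2$. (For $k=1$ only the term of degree $0$ is present.) Since $g^\top\mu=G(u)+\frac12\|\mu\|^2$,

$$\mathbb E\,D(u+\delta)-D(u)\ge\theta p^2\big(G(u)+\tfrac14\|\mu\|^2\big). \tag{13}$$

Suppose the round makes $n'$ steps, ends at $u+\nu$ with gradient $g'$, and gains $X$. At that point no shared hub triggers a step, so Lemma 5(ii) provides a $\Gamma\sqrt{2\eta}$-Lipschitz function $s$ on $S$. Lemma 5(i) gives $\eta n'\le X$ and $|s^\top\nu|\le2\Gamma X$.

Consider the terms $(g'_v-s_v)(\delta_v-\nu_v)$. Each is at most $\eta$, and it is at most $\eta x_v$ if $v$ was not touched in the round. At most $2n'$ coordinates were touched. By concavity,

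$$D(u+\delta)-D(u)\le X+g'^\top(\delta-\nu)\le(3+2\Gamma)X+\eta\sum_vx_v+\Gamma\sqrt{2\eta}\,\theta\sum_{e=(a,c)}\chi_a\chi_c\pi_e\rho_e.$$

Take expectations and use eqns. 4 and 13:

$$(3+2\Gamma)\,\mathbb EX\ge\theta p^2\Big(G(u)-(m+1)\eta+\tfrac14\|\mu\|^2-\Gamma\sqrt{2\eta}\,\kappa\|\mu\|\Big)\ge\theta p^2\big(G(u)-Y\eta\big).\qquad\square$$

**Proof of Theorem 2.** Let $G_t$ be the gap before round $t$. Lemma 6 gives

$$\mathbb EG_{t+1}\le(1-1/T_0)\,\mathbb EG_t+\hat Gq^t/(2T_0).$$

By induction $\mathbb EG_t\le\hat Gq^t$. This proves the bounds on the accuracy and on the number of rounds.

Round $t$ makes $n_t\le(G_t-G_{t+1})/\eta_t$ steps. Summation by parts gives

$$\mathbb E\sum_tn_t\le2Y\big(1+T(1-q)\big)=\tilde O(m\log(1/\epsilon)).$$

A step is found by computing, for each hub, the maximum of the left side and the minimum of the right side of the test in (b). This takes $\tilde O(|S|)$ operations, as does the gradient update on $S$. So every node spends $\tilde O((n_t+1)(|S|+m/k))$ operations in round $t$.

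Given the past, $|S|\le2m/k+1$ except with probability at most $e^{-\sqrt m/3}$. Since $n_t\le G_t/\eta_t$ and $\mathbb EG_t/\eta_t\le2Y$, the exceptional event adds $\tilde O(1)$ expected work per round. As $k^2\le m$, the total is $\tilde O((m^2/k)\log(1/\epsilon))$ per node. □
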